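\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\pE}{\tilde{E}}
\newcommand{\V}{{\mathcal V}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\FF}{{\mathcal F}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\PP}{{\mathcal P}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{prob}{Problem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title[Hilbert function bounds for SOS programs]{Hilbert function bounds for\\ sum of squares programs with Gaussian data}
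\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We bound the quality of sum of squares (SOS) relaxations with Gaussian data on an arbitrary algebraic variety~$\V$, using only the size of the relaxation.
Let $H_\V$ be the Hilbert function and let $r=d\,H_\V(d)^{1/d}$.
We show that certificates of degree~$2d$, with an explicit multiplier that does not depend on the data, treat $\V$ like a linear space of dimension~$O(r)$.
With probability at least $1-e^{-r}$ they prove that a Gaussian quadratic form is at most $O(\sqrt r)\|x\|^2$ on the real points of~$\V$.
Likewise, they prove that a normalized Gaussian matrix with $O(r/\varepsilon^2)$ rows preserves the norms of these points up to a factor $1\pm\varepsilon$.
The constants are absolute, so there are no logarithmic factors and no dependence on the ambient dimension, the equations or the singularities.
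For some curves the first bound is optimal up to a constant.
The certificates are computed from samples of $\V$ by linear algebra.
\end{abstract}

\maketitle

\section{Introduction}

Let $\V\subseteq\C^n$ be an algebraic variety defined by real polynomials.
A polynomial $p\in\R[x]$ is \emph{$d$-SOS($\V$)} if it agrees on $\V$ with a sum of squares of real polynomials of degree at most~$d$.
Such an identity proves that $p\geq0$ on $\V\cap\R^n$.
Cifuentes and Parrilo~\cite{CP} showed how to search for it when $\V$ is known only through sample points.
Their semidefinite program (SDP) has a matrix of size $H_\V(d)$, the dimension of the space of polynomial functions of degree at most $d$ on~$\V$.

The use of the coordinate ring makes this SDP both smaller and stronger than the one built from defining equations.
The gain in size is measured by the Hilbert function.
The gain in strength is not quantified in~\cite{CP}, and for varieties such as tensors of low rank we do not even know the equations from which a certificate would be built.
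This leads to the following.

\begin{prob}
Given a variety $\V$ and a degree $d$, estimate the bound that the relaxation certifies for a typical objective, using only information that can be read from samples.
\end{prob}

\subsubsection*{Effective dimension}
We show that for Gaussian data a small relaxation is always a strong one.
The relevant quantity is the following.

\begin{defn}
The \emph{effective dimension} of $\V$ in degree $d\geq1$ is
\[
  r_d(\V):=d\,H_\V(d)^{1/d}.
\]
\end{defn}

A linear space of dimension $k\geq d$ has $k\leq r_d\leq 2ek$.
On the unit sphere of such a space a Gaussian quadratic form has maximum of order~$\sqrt k$, and $O(k/\varepsilon^2)$ Gaussian measurements preserve norms up to $1\pm\varepsilon$.
Our main theorem gives the same two bounds, with certificates of degree $2d$, on every variety.
We call a matrix \emph{Gaussian} if its entries are independent standard normal variables, and we write $\|x\|^2$ for the polynomial $\sum_a x_a^2$.

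\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property.
Let $\V\subseteq\C^n$ be a variety defined by real polynomials, with $\V\not\subseteq\{0\}$.
Let $d\geq1$ and $r:=r_d(\V)$.
There is a form $M$ of degree $2d-2$, depending only on $\V$ and $d$, such that $M-\|x\|^{2d-2}$ is SOS and the following hold.
\begin{enumerate}[(a)]
\item Let $G\in\R^{n\times n}$ be Gaussian. With probability at least $1-e^{-r}$, both polynomials
\[
  M(x)\,\bigl(C\sqrt r\,\|x\|^2\pm x^TGx\bigr)
\]
are $d$-SOS($\V$).
\item Let $A\in\R^{m\times n}$ be Gaussian. With probability at least $1-e^{-r}$, both polynomials
\[
  M(x)\,\Bigl(C(\sqrt{mr}+r)\,\|x\|^2\pm\bigl(\|Ax\|^2-m\|x\|^2\bigr)\Bigr)
\]
are $d$-SOS($\V$).
\end{enumerate}
\end{thm}

The multiplier $M$ is positive on $\R^n\setminus\{0\}$, so these are certificates for the inequalities in parentheses.
As $M$ is fixed in advance, the SDP still has size~$H_\V(d)$.
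The variety may be singular, reducible or arbitrarily ill conditioned.

\subsubsection*{Contributions}
Besides Theorem~\ref{thm:main}, we obtain the following.
\begin{itemize}
\item The certificates can be found without solving an SDP.
They come from $d$ eigenvalue problems of size at most $H_\V(d)$, assembled from samples (Algorithm~\ref{alg:main}).
\item For varieties in the unit sphere, the multiplier in part~(a) can be removed.
For any $k\geq d$, this raises the degree from $d$ to $d+2k$ and the bound by a factor $2H_\V(d)^{1/k}$ (Corollary~\ref{cor:plain}).
\item For every variety we get tradeoffs between the size of the SDP and the amount of data needed in two recovery problems (Corollaries~\ref{cor:spike} and~\ref{cor:sensing}).
\item Part~(a) is optimal up to a constant as a function of $d$ and $r$.
This holds already for irreducible curves, and even if the multiplier may depend on~$G$ (Proposition~\ref{prop:sharp}).
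\end{itemize}
These are average case results, and for a particular variety the relaxation may do better than they predict.
Operation counts refer to exact arithmetic.

\subsection*{Related work}
The closest general result is algebraic.
Suppose that $\V$ is a cone whose coordinate ring has dimension less than $\binom{m+d}{d}$ in degree~$d$.
Then the ideal of $m$ generic linear forms contains this whole graded piece.
This is the theorem of Eakin and Sathaye~\cite{ES}.
Derksen, Johnston and Lovitz~\cite[Thm.~1.9]{DJL}, building on~\cite{JLV}, proved it in this form to certify that a generic subspace meets $\V$ only at the origin.
The condition holds once $m\geq r_d(\V)$, but the conclusion gives no lower bound on $\|Ax\|$.
Inverse polynomial bounds in fixed degree were obtained in~\cite{BE}, in a smoothed model.
Part~(b) shows that a constant factor more than $r_d(\V)$ rows gives a certified near isometry.
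Without certificates, such isometries follow from covering numbers of varieties; see~\cite{ZK}.

Bounds like part~(a) are known for special varieties.
Random forms on the sphere and the hypercube were treated in~\cite{BGL,RRS}, and then through Kikuchi matrices in~\cite{WEM}.
Kothari and Xu~\cite{KX} removed the logarithmic factor from the norm of these matrices for levels up to a small power of the dimension.
Further sharp results appear in~\cite{SH,BKNPW}.
These arguments use the combinatorics of an explicit monomial basis, which is not available on a general variety.
We recover the same tradeoff for even order in Section~\ref{s:sphere}.
The general question of trading the size of a relaxation against the amount of data goes back to~\cite{CRPW}.

The idea that a small space of polynomials controls a maximum is due to Barvinok~\cite{Bar}.
Used directly, by taking the $d$-th power of the objective and applying Cauchy--Schwarz, it leads to a bound of order $\sqrt d\,H_\V(2d)^{1/2d}$.
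For quartic forms on the sphere of $\R^p$ this is $p^2/d^{3/2}$, whereas Theorem~\ref{thm:main} gives $p/d^{1/2}$.

Our proof borrows three devices.
The normalization~\eqref{eq:B} is a matrix version of the degree reweighting of Hsieh, Kothari and Mohanty~\cite{HKM}.
The truncation in Lemma~\ref{lem:trunc} follows Haagerup and Musat~\cite{HM}.
Lemma~\ref{lem:tensor} was suggested by the arguments of Brand\~ao and Harrow~\cite{BH} on monogamy of entanglement.

\subsection*{Solution outline}
The proof has three steps.
\begin{enumerate}[(i)]
\item \textit{Multiplier:}
We construct sums of squares $K_0,\dots,K_d$ that equal $1$ and at most $H_\V(d)$, at the two ends, on unit vectors of~$\V$.
Thus they grow by at most $\lambda=H_\V(d)^{1/d}$ per step on average, although the growth at a given step depends on the point.
The multiplier is a weighted sum of them that telescopes.
\item \textit{Eigenvalues:}
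Each step gives a random matrix, whose coefficients have variance at most $1$ on one side and at most $\lambda$ on the other.
We show that this imbalance saves a factor $\log\lambda$, which turns the usual factor $\log H_\V(d)$ of matrix concentration into~$d$.
\item \textit{Certificate:}
We add the $d$ resulting inequalities.
\end{enumerate}
After the preliminaries in Section~\ref{s:prelim}, these steps are carried out in Sections~\ref{s:mult}, \ref{s:eig} and~\ref{s:cert}.
Section~\ref{s:examples} contains examples, applications and the lower bound.

\section{Preliminaries}\label{s:prelim}

\subsection{Varieties and samples}
The coordinate ring $\R[\V]$ is the quotient of $\R[x]$ by the polynomials that vanish on~$\V$.
It is reduced: $f^2=0$ implies $f=0$.
Let $\LL_j\subseteq\R[\V]$ be the image of the polynomials of degree at most $j$, so that $H_\V(j)=\dim\LL_j$.
Let $\FF_j\subseteq\LL_j$ be the image of the forms of degree~$j$, and let $N_j:=\dim\FF_j$.
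If $\V\not\subseteq\{0\}$ then $N_j\geq1$ for all~$j$.
For a vector $v$ with entries in $\R[\V]$ we put $\|v\|^2:=v^Tv$.

A finite set $Z\subseteq\V$ is \emph{poised} for $\LL_d$ if no nonzero element of $\LL_d$ vanishes on it.
We may then store an element of $\LL_d$ as the real and imaginary parts of its values on~$Z$.
For irreducible $\V$, it suffices to take $\lceil H_\V(d)/2\rceil$ generic complex samples~\cite[\S5]{CP}.

\subsection{Probabilistic tools}
For a real matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.
Logarithms are natural unless a base is given.
We use three standard inequalities.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} (Gaussian concentration~\cite{Led}.)
A $1$-Lipschitz function of a standard Gaussian vector exceeds its median by more than $t$ with probability at most $e^{-t^2/2}$.
\item\label{P2} (Bonami's lemma~\cite[Ch.~9]{OD}.)
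If $\Phi$ is a vector of polynomials of degree at most $k$ in independent uniform signs, then $\E\|\Phi\|^4\leq9^k(\E\|\Phi\|^2)^2$.
The vector case follows from the scalar one by Cauchy--Schwarz.
\item\label{P3} (Ahlswede--Winter~\cite{AW}.)
If $Y_1,\dots,Y_k$ are independent copies of a bounded random symmetric $N\times N$ matrix $Y$, then $\E\tr\exp(\sum_lY_l)\leq N\|\E e^{Y}\|^k$.
\end{enumerate}

\subsection{Hermite expansions}\label{s:hermite}
Let $g=(g_\alpha)$ be a standard Gaussian vector.
On vector valued polynomials in $g$, consider the inner product $\langle f,h\rangle:=\E f^Th$, with norm~$\|f\|_2$.
The derivative $\partial_\alpha$ has adjoint $\partial_\alpha^*=g_\alpha-\partial_\alpha$, and
\begin{equation}\label{eq:ccr}
  \langle\partial_\alpha^*f,\partial_{\alpha'}^*h\rangle
  =\delta_{\alpha\alpha'}\langle f,h\rangle+\langle\partial_{\alpha'} f,\partial_\alpha h\rangle .
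\end{equation}
The polynomials of degree at most $k$ form an orthogonal sum $\HH_0\oplus\dots\oplus\HH_k$, where $\HH_j$ is spanned by the Hermite polynomials of degree~$j$; see~\cite[Ch.~11]{OD}.
Each $\partial_\alpha$ maps $\HH_j$ to $\HH_{j-1}$, and for $f\in\HH_j$ we have
\begin{equation}\label{eq:hermite}
  \sum_\alpha\|\partial_\alpha f\|_2^2=j\,\|f\|_2^2,\qquad
  \sum_{\alpha_1,\dots,\alpha_j}\|\partial_{\alpha_1}\cdots\partial_{\alpha_j}f\|^2=j!\,\|f\|_2^2 .
\end{equation}

\section{Constructing the multiplier}\label{s:mult}

This section is deterministic.
We fix $\V$ and $d$ as in Theorem~\ref{thm:main}, and we put
\[
  H:=H_\V(d),\qquad \lambda:=H^{1/d}.
\]
Thus $r=d\lambda$, and $N_j\leq\lambda^d$ for $j\leq d$.
All polynomial identities are understood in $\R[\V]$, and the indices $a,b$ run over $1,\dots,n$.

\subsection{Compatible bases}
We first go up in degree.
Let $v_0:=1$.
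Suppose that the entries of the vector $v_{j-1}$ are a basis of $\FF_{j-1}$.
Then the entries of $x_1v_{j-1},\dots,x_nv_{j-1}$ span $\FF_j$, so the matrix that expresses them in a basis of $\FF_j$ has full column rank.
We change the basis to make its columns orthonormal.
This gives a basis $v_j$ of $\FF_j$ and matrices $O_{j,a}\in\R^{N_{j-1}\times N_j}$ with
\begin{equation}\label{eq:up}
  x_av_{j-1}=O_{j,a}v_j,\qquad \sum_aO_{j,a}^TO_{j,a}=\id .
\end{equation}
It follows that $\|v_j\|^2=\|x\|^{2j}$.
Also $v_j=\sum_ax_aO_{j,a}^Tv_{j-1}$, and we use this recursion to represent the entries of $v_j$ by forms of degree~$j$.

We now go down in degree, defining
\begin{equation}\label{eq:down}
  \Sigma_d:=\id/N_d,\qquad \Sigma_{j-1}:=\sum_aO_{j,a}\Sigma_jO_{j,a}^T .
\end{equation}

\begin{lem}
Each $\Sigma_j$ is positive definite and has trace one.
\end{lem}
\begin{proof}
By~\eqref{eq:up} the recursion preserves the trace.
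In particular $\Sigma_0=1$.
Let $j\geq2$, assume that $\Sigma_j\succ0$, and let $c^T\Sigma_{j-1}c=0$.
Then $c^TO_{j,a}=0$ for all $a$, so $f:=c^Tv_{j-1}$ satisfies $x_af=0$ for all~$a$.
As $f$ is a form of positive degree, this gives $f^2=0$.
Hence $f=0$ and $c=0$.
\end{proof}

We may therefore define
\begin{equation}\label{eq:uT}
  u_j:=\Sigma_j^{-1/2}v_j,\qquad K_j:=\|u_j\|^2,\qquad
  T_{j,a}:=\Sigma_{j-1}^{-1/2}O_{j,a}\Sigma_j^{1/2}.
\end{equation}
From~\eqref{eq:up} and~\eqref{eq:down} we get
\begin{equation}\label{eq:T}
  x_au_{j-1}=T_{j,a}u_j,\qquad \sum_aT_{j,a}T_{j,a}^T=\id,\qquad
  K_0=1,\qquad K_d=N_d\|x\|^{2d}.
\end{equation}

\begin{defn}
The \emph{multiplier} of $\V$ in degree $d$ is
\[
  M:=\sum_{j=0}^{d-1}\lambda^{-j}\,\|x\|^{2(d-1-j)}\,K_j .
\]
\end{defn}

\begin{lem}\label{lem:M}
The form $M-\|x\|^{2d-2}$ is SOS, and $dH^2\|x\|^{2d}-M\|x\|^2$ is $d$-SOS($\V$).
Moreover, the class of $M$ in $\R[\V]$ is invariant under every real orthogonal map that preserves~$\V$.
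\end{lem}
\begin{proof}
The term $j=0$ of $M$ is $\|x\|^{2d-2}$, and the other terms are SOS.

Iterating~\eqref{eq:T} gives $\|x\|^{2(d-j)}K_j=u_d^TQ_ju_d$, where $Q_j$ is the sum of $P^TP$ over all products $P=T_{j+1,a_{j+1}}\cdots T_{d,a_d}$.
The sum of the matrices $PP^T$ is the identity, so $\tr Q_j=N_j\leq H$ and $Q_j\preceq H\,\id$.
Since $K_d=N_d\|x\|^{2d}$, the polynomial $H^2\|x\|^{2d}-\|x\|^{2(d-j)}K_j$ is $d$-SOS($\V$).
Summing over $j$ with the weights $\lambda^{-j}\leq1$ gives the second claim.

By induction on $j$, condition~\eqref{eq:up} determines $v_j$ up to an orthogonal change of basis, and such changes do not affect the~$K_j$.
If an orthogonal matrix $U$ preserves $\V$, then the vectors $v_j(Ux)$ satisfy~\eqref{eq:up} with the matrices $\sum_bU_{ba}O_{j,b}$.
These give the same~$\Sigma_j$, so $K_j(Ux)=K_j(x)$.
\end{proof}

\subsection{Eigenvalues imply certificates}
For $1\leq j\leq d$ let
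\begin{equation}\label{eq:B}
  \Gamma_j:=\sum_aT_{j,a}^TT_{j,a}+\lambda^{-1}\id,\qquad
  B_{j,a}:=T_{j,a}\Gamma_j^{-1/2}.
\end{equation}

\begin{defn}
A tuple $B=(B_1,\dots,B_n)$ of real matrices of the same size is \emph{$\lambda$-admissible} if
\[
  \sum_aB_a^TB_a\preceq\id,\qquad \sum_aB_aB_a^T\preceq\lambda\,\id .
\]
For $S\in\R^{n\times n}$ we define the symmetric matrix
\[
  X_B(S):=\tfrac12\sum_{a,b}S_{ab}\,(B_a^TB_b+B_b^TB_a).
\]
\end{defn}

The tuple $(B_{j,a})_a$ is $\lambda$-admissible.
The first condition holds since $\Gamma_j\succeq\sum_aT_{j,a}^TT_{j,a}$, and the second follows from $\Gamma_j^{-1}\preceq\lambda\,\id$ and~\eqref{eq:T}.
We write $X_j(S)$ for the associated $N_j\times N_j$ matrix.

\begin{prop}\label{prop:cert}
Let $S\in\R^{n\times n}$ and $t\geq0$.
If $X_j(S)\preceq t\,\id$ for $j=1,\dots,d$, then $M\,(2t\|x\|^2-x^TSx)$ is $d$-SOS($\V$).
\end{prop}
\begin{proof}
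Let $\xi_j:=\Gamma_j^{1/2}u_j$.
Then $B_{j,a}\xi_j=x_au_{j-1}$, and so
\[
  \xi_j^TX_j(S)\,\xi_j=K_{j-1}\;x^TSx,\qquad
  \|\xi_j\|^2=\|x\|^2K_{j-1}+\lambda^{-1}K_j .
\]
Let $\omega_j:=\lambda^{1-j}\|x\|^{2(d-j)}$, so that $\sum_{j=1}^d\omega_jK_{j-1}=M$.
Shifting the index gives
\[
  \sum_{j=1}^d\omega_j\lambda^{-1}K_j
  =M\|x\|^2-\|x\|^{2d}K_0+\lambda^{-d}K_d
  =M\|x\|^2-\Bigl(1-\frac{N_d}{H}\Bigr)\|x\|^{2d}.
\]
Therefore
\begin{equation}\label{eq:cert}
  M\,(2t\|x\|^2-x^TSx)
  =\sum_{j=1}^d\omega_j\;\xi_j^T\bigl(t\,\id-X_j(S)\bigr)\xi_j
  +t\Bigl(1-\frac{N_d}{H}\Bigr)\|x\|^{2d}.
\end{equation}
Every term on the right is a sum of squares of forms of degree~$d$.
\end{proof}

\begin{exmp}
Let $\V=\C^n$ and $d=1$.
Then $\lambda=n+1$, $u_1=\sqrt n\,x$ and $M=1$.
For symmetric $S$ we find $X_1(S)=\frac{n+1}{2n+1}S$.
Thus Proposition~\ref{prop:cert} returns the usual eigenvalue bound, up to the factor $\frac{2n+2}{2n+1}$.
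\end{exmp}

\section{Bounding the eigenvalues}\label{s:eig}

The variety plays no role in this section, whose goal is the following inequality.

\begin{thm}\label{thm:matrix}
There is an absolute constant $C_0$ with the following property.
Let $\lambda,d\geq1$ and $r:=d\lambda$.
Let $B$ be a $\lambda$-admissible tuple of matrices with $N\leq\lambda^d$ columns, and let $G\in\R^{n\times n}$ and $A\in\R^{m\times n}$ be Gaussian.
Then each of the bounds
\[
  \|X_B(G)\|\leq C_0\sqrt r,\qquad
  \|X_B(A^TA-m\,\id)\|\leq C_0(\sqrt{mr}+r)
\]
holds with probability at least $1-e^{-2r}$.
\end{thm}

The noncommutative Khintchine inequality would give $\sqrt{\lambda\log N}$ in the first bound, which can be as large as $\sqrt{r\log\lambda}$.
The saving comes from Lemma~\ref{lem:tensor}.

\subsection{Truncation}
Let $y$ be uniform in $\{\pm1\}^n$.
For a matrix valued function $F(y)$, let $\hat F$ be the tuple with entries $\hat F_a:=\E\,y_aF(y)$.

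\begin{lem}\label{lem:trunc}
Let $B$ be $\lambda$-admissible, with $\lambda\geq1$.
Then $B=\hat F+\frac12B'$, where $B'$ is $\lambda$-admissible and $F$ satisfies
\[
  \E\,F^TF\preceq\id,\qquad F(y)^TF(y)\preceq12\lambda\,\id\quad\text{for all }y .
\]
\end{lem}
\begin{proof}
Let $W:=\sum_ay_aB_a$.
The products $y_ay_b$ with $a<b$ are orthonormal and have mean zero, so
\[
  \E(W^TW)^2=\Bigl(\sum_aB_a^TB_a\Bigr)^2+\sum_{a<b}(B_a^TB_b+B_b^TB_a)^2 .
\]
Every square matrix satisfies $(P+P^T)^2\preceq2(PP^T+P^TP)$.
Hence the last sum is at most $2\sum_{a,b}B_a^TB_bB_b^TB_a\preceq2\lambda\,\id$.
The same computation applies to $W^T$, and we obtain
\[
  \E(W^TW)^2\preceq(1+2\lambda)\,\id\preceq3\lambda\,\id,\qquad
  \E(WW^T)^2\preceq(\lambda^2+2\lambda)\,\id\preceq3\lambda^2\,\id .
\]

Split the singular value decomposition as $W=F+R$, where $F$ keeps the singular values that are at most $\sqrt{12\lambda}$.
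Since $F^TF\preceq W^TW$ and $\E\,W^TW\preceq\id$, the function $F$ has the stated properties.
The remainder satisfies $R^TR\preceq(W^TW)^2/(12\lambda)$ and $RR^T\preceq(WW^T)^2/(12\lambda)$.
Bessel's inequality then gives
\[
  \sum_a\hat R_a^T\hat R_a\preceq\E\,R^TR\preceq\tfrac14\id,\qquad
  \sum_a\hat R_a\hat R_a^T\preceq\E\,RR^T\preceq\tfrac\lambda4\id .
\]
As $B=\hat W=\hat F+\hat R$, we may take $B':=2\hat R$.
\end{proof}

\subsection{Contracting a tensor}
Consider a tensor $\phi=(\phi_{\mathbf a})$ with entries in $\R^N$, indexed by $\mathbf a=(a_1,\dots,a_k)\in\{1,\dots,n\}^k$.
Let $\|\phi\|^2:=\sum_{\mathbf a}\|\phi_{\mathbf a}\|^2$.
We denote by $B\cdot_l\phi$ the tensor with entries $\sum_{a_l}B_{a_l}\phi_{\mathbf a}$, indexed by the other $k-1$ indices.
For admissible $B$, one contraction can have squared norm as large as $\lambda\|\phi\|^2$.
The next lemma limits how often this happens.

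\begin{lem}\label{lem:tensor}
Let $B$ be a $\lambda$-admissible tuple of matrices with $N$ columns, with $\lambda\geq1$.
Every tensor $\phi$ as above satisfies
\[
  \sum_{l=1}^k\|B\cdot_l\phi\|^2\leq\beta_k\|\phi\|^2,\qquad
  \beta_k:=\frac{48\lambda\,(\log N+3k)}{\log(1+12\lambda)} .
\]
\end{lem}
\begin{proof}
Fix $n$, $k$ and the size of the matrices.
For any tuple $B$, let $\nu(B)$ be the maximum of $(\sum_l\|B\cdot_l\phi\|^2)^{1/2}$ over $\|\phi\|=1$.
This is a seminorm in~$B$.
Let $\nu^*<\infty$ be its maximum over the compact set of $\lambda$-admissible tuples.
We will show that $\nu(\hat F)^2\leq\beta_k/4$ for every $F$ as in Lemma~\ref{lem:trunc}.
That lemma then gives $\nu^*\leq\frac12\sqrt{\beta_k}+\frac12\nu^*$, which is the claim.

Let $\|\phi\|=1$, let $y^1,\dots,y^k$ be independent and uniform in $\{\pm1\}^n$, and put
\[
  \Phi:=\sum_{\mathbf a}y^1_{a_1}\cdots y^k_{a_k}\,\phi_{\mathbf a},\qquad
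  Y_l:=F(y^l)^TF(y^l),\qquad \Lambda:=\Bigl\|\sum_lY_l\Bigr\| .
\]
Then $\E\|\Phi\|^2=1$, and $\E\|\Phi\|^4\leq9^k$ by~\ref{P2}.
The average of $F(y^l)\Phi$ over $y^l$ is a multilinear function of the other $k-1$ vectors, with coefficient tensor $\hat F\cdot_l\phi$.
By Parseval's identity and Jensen's inequality, $\|\hat F\cdot_l\phi\|^2\leq\E\|F(y^l)\Phi\|^2$.
Summing over $l$,
\begin{equation}\label{eq:tilt}
  \sum_l\|\hat F\cdot_l\phi\|^2\leq\E\Bigl[\Phi^T\Bigl(\sum_lY_l\Bigr)\Phi\Bigr]
  \leq\E\bigl[\|\Phi\|^2\Lambda\bigr].
\end{equation}

Let $\theta:=\log(1+12\lambda)/(12\lambda)$.
By convexity, $e^{\theta s}\leq1+s$ for $0\leq s\leq12\lambda$.
Thus $\E e^{\theta Y_l}\preceq2\,\id$, and~\ref{P3} gives $\E e^{\theta\Lambda}\leq2^kN$.
We apply Jensen's inequality for the probability density $\|\Phi\|^2$, followed by Cauchy--Schwarz:
\[
  \exp\Bigl(\frac\theta2\,\E\bigl[\|\Phi\|^2\Lambda\bigr]\Bigr)
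  \leq\E\bigl[\|\Phi\|^2e^{\theta\Lambda/2}\bigr]\leq(18^kN)^{1/2}.
\]
Since $\log18<3$, the right side of~\eqref{eq:tilt} is at most $(\log N+3k)/\theta=\beta_k/4$.
\end{proof}

\subsection{Moments}
Let $\PP_k$ be the space of $\R^N$-valued polynomials of degree at most $k$ in the entries of a Gaussian matrix $A\in\R^{m\times n}$.
With the notation of Section~\ref{s:hermite}, define for $i=1,\dots,m$
\[
  D_i:=\sum_aB_a\partial_{ia},\qquad U_i:=\sum_aB_a\partial_{ia}^*,
  \qquad\text{so that}\quad D_i+U_i=\sum_aA_{ia}B_a .
\]

\begin{lem}\label{lem:D}
For $B$ as in Lemma~\ref{lem:tensor} and $f\in\PP_k$, we have $\sum_i\|D_if\|_2^2\leq\beta_k\|f\|_2^2$.
\end{lem}
\begin{proof}
The operators $D_i$ send distinct spaces $\HH_j$ to orthogonal spaces, and they vanish on~$\HH_0$.
Since $\beta_j\leq\beta_k$ for $j\leq k$, it is enough to prove the bound $\beta_j$ for $f\in\HH_j$ with $j\geq1$.
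For $\mathbf i=(i_1,\dots,i_j)$, let $\phi^{\mathbf i}$ be the tensor with the constant entries $\partial_{i_1a_1}\cdots\partial_{i_ja_j}f$.
Apply~\eqref{eq:hermite} to each $D_if\in\HH_{j-1}$.
Since derivatives commute, we get
\[
  (j-1)!\sum_i\|D_if\|_2^2=\sum_{\mathbf i}\|B\cdot_l\phi^{\mathbf i}\|^2
  \qquad\text{for each } l=1,\dots,j .
\]
Summing over $l$, and using Lemma~\ref{lem:tensor} and~\eqref{eq:hermite}, gives
\[
  j!\sum_i\|D_if\|_2^2\leq\beta_j\sum_{\mathbf i}\|\phi^{\mathbf i}\|^2=\beta_j\,j!\,\|f\|_2^2 .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:moments}
Let $X$ be a symmetric $N\times N$ matrix whose entries are polynomials of degree at most two in~$A$.
Suppose that $|\langle f,Xf\rangle|\leq\tau\|f\|_2^2$ for all $f\in\PP_{2q}$.
Then $\|X\|\leq e\tau$ with probability at least $1-Ne^{-2q}$.
\end{lem}
\begin{proof}
Multiplication by $X$, followed by orthogonal projection onto $\PP_{2q}$, is a self-adjoint operator on $\PP_{2q}$ of norm at most~$\tau$.
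On $\PP_{2q-2}$ the projection has no effect.
Hence $\|X^qc\|_2\leq\tau^q$ for every constant unit vector~$c$.
Summing the squares over an orthonormal basis gives $\E\tr X^{2q}\leq N\tau^{2q}$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
All implied constants are absolute.
Let $q:=\lceil d\log(1+12\lambda)\rceil$, $k:=2q$ and $\beta:=\beta_k$.
Since $\log N\leq d\log\lambda$ and $k\leq3d\log(1+12\lambda)$, we have
\[
  \beta\leq480\,r,\qquad k\leq36\,r,\qquad Ne^{-2q}<1/2 .
\]

\emph{First bound.}
Take $m=n$ and $A=G$.
Multiplication by $X:=X_B(G)$ equals $P+P^*$, where
\[
  P:=\frac12\sum_aB_a^TD_a+\frac12\sum_bB_b^TD_b',\qquad D_b':=\sum_aB_a\partial_{ab}.
\]
The $D_b'$ are the operators $D_b$ of the Gaussian matrix $G^T$, so Lemma~\ref{lem:D} applies to them as well.
The condition $\sum_aB_a^TB_a\preceq\id$ implies $\|\sum_aB_a^Th_a\|_2^2\leq\sum_a\|h_a\|_2^2$.
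Thus $\|Pf\|_2\leq\sqrt\beta\,\|f\|_2$ on~$\PP_k$, and Lemma~\ref{lem:moments} applies with $\tau=2\sqrt\beta$.
So the median of $\|X\|$ is $O(\sqrt r)$.
The same condition on $B$ gives $\|X_B(S)\|\leq\|S\|\leq\|S\|_F$ for every $S$, so $\|X\|$ is a $1$-Lipschitz function of~$G$.
The bound follows from~\ref{P1} with $t=2\sqrt r$.

\emph{Second bound.}
Let $X:=X_B(A^TA-m\,\id)$ and let $f\in\PP_k$ with $\|f\|_2=1$.
Then
\[
  \langle f,Xf\rangle=\sum_i\|D_if+U_if\|_2^2-m\sum_a\|B_af\|_2^2 .
\]
By~\eqref{eq:ccr},
\[
  \sum_i\|U_if\|_2^2=m\sum_a\|B_af\|_2^2+\Delta,\qquad
  \Delta:=\sum_{i,a,b}\langle B_a\partial_{ib}f,\,B_b\partial_{ia}f\rangle .
\]
Cauchy--Schwarz and~\eqref{eq:hermite} give $|\Delta|\leq\sum_{i,a,b}\|B_a\partial_{ib}f\|_2^2\leq\sum_{i,b}\|\partial_{ib}f\|_2^2\leq k$.
In particular $\sum_i\|U_if\|_2^2\leq m+k$.
Expanding the square and using Lemma~\ref{lem:D},
\[
  |\langle f,Xf\rangle|\leq\beta+2\sqrt{\beta(m+k)}+k=O(\sqrt{mr}+r).
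\]
By Lemma~\ref{lem:moments}, $\|X\|=O(\sqrt{mr}+r)$ with probability more than~$1/2$.

It remains to improve the probability.
For a unit vector $c\in\R^N$, let $\Xi_c$ be the matrix with rows $(B_ac)^T$.
Then $\|\Xi_c\|_F\leq1$ and $c^TXc=s_c^2-m$, where
\[
  s_c:=\bigl(\|A\,\Xi_c\|_F^2+m(1-\|\Xi_c\|_F^2)\bigr)^{1/2}.
\]
Each $s_c$ is $1$-Lipschitz in $A$, and hence so is $\Psi:=\max_c|s_c-\sqrt m|$.
Factoring $s_c^2-m$ shows that
\[
  \max\{\sqrt m\,\Psi,\ \Psi^2\}\leq\|X\|\leq2\sqrt m\,\Psi+\Psi^2 .
\]
The left inequality shows that the median of $\Psi$ is $O(\sqrt r)$; use the first term if $m\geq r$ and the second otherwise.
By~\ref{P1}, $\Psi=O(\sqrt r)$ with probability at least $1-e^{-2r}$.
The right inequality now gives the bound.
\end{proof}

\section{Computing the certificates}\label{s:cert}

\subsection{The main procedure}
We can now combine the two preceding sections.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
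The form $M-\|x\|^{2d-2}$ is SOS by Lemma~\ref{lem:M}.
For part~(a) let $S:=G$ and $t:=C_0\sqrt r$.
For part~(b) let $S:=A^TA-m\,\id$ and $t:=C_0(\sqrt{mr}+r)$.
Each tuple $(B_{j,a})_a$ is $\lambda$-admissible, has $N_j\leq\lambda^d$ columns, and does not depend on~$S$.
By Theorem~\ref{thm:matrix}, we have $\|X_j(S)\|\leq t$ for all $j$, except with probability $de^{-2r}\leq e^{-r}$.
Proposition~\ref{prop:cert}, applied to $S$ and to $-S$, gives the result with $C=2C_0$.
\end{proof}

Algorithm~\ref{alg:main} carries out this proof on a sample set.
It uses only linear relations among elements of $\LL_d$, so the samples need to be poised for $\LL_d$ and not for~$\LL_{2d}$.
It never lists the monomials of degree~$d$.
It performs $O(d)$ matrix factorizations, and both their sizes and the number of other operations are polynomial in $n$, $d$ and~$|Z|$.
The certificate is returned as a straight-line program.

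\begin{algorithm}
\caption{Certificate from samples}\label{alg:main}
\begin{algorithmic}[1]
\Require Matrix $S\in\R^{n\times n}$, degree $d$, samples $Z\subseteq\V$ poised for $\LL_d$
\Ensure Number $\gamma$ such that $M(\gamma\|x\|^2\pm x^TSx)$ are $d$-SOS($\V$)
\State $v_0:=1$
\For{$j=1,\dots,d$}
  \State $W:=$ real and imaginary parts of the values of $(x_av_{j-1})_a$ on $Z$
  \State obtain $v_j$ and $O_{j,a}$ as in~\eqref{eq:up} from an SVD of $W$
\EndFor
\State $H:=$ dimension of the span of the entries of $v_0,\dots,v_d$;\quad $\lambda:=H^{1/d}$
\State compute $\Sigma_j$, $T_{j,a}$, $B_{j,a}$ from~\eqref{eq:down}, \eqref{eq:uT}, \eqref{eq:B}
\State $t:=\max_j\|X_j(S)\|$
\State \Return $\gamma:=2t$ and the identities~\eqref{eq:cert} for $\pm S$
\end{algorithmic}
\end{algorithm}

\begin{rem}[Other objectives]
Let $w(x)$ be a vector of polynomials of degree at most~$s$, not all zero on~$\V$.
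The closure of $w(\V)$ has Hilbert function at most $H_\V(sd)$ in degree~$d$.
Applying Theorem~\ref{thm:main} to it gives $sd$-SOS($\V$) certificates for $w^TGw$ and $\|Aw\|^2$.
The choice $w=(1,x)$ covers inhomogeneous quadratics, and $w=x^{\otimes s}$ covers forms of degree~$2s$.
\end{rem}

\subsection{Removing the multiplier}
For the standard hierarchy we get the following.

\begin{cor}\label{cor:plain}
In the setting of Theorem~\ref{thm:main}(a), assume that $\|x\|^2=1$ on $\V$, and let $k\geq d$ be an integer.
With probability at least $1-e^{-r}$, both polynomials
\[
  2C\sqrt r\;H_\V(d)^{1/k}\pm x^TGx
\]
are $(d+2k)$-SOS($\V$).
\end{cor}
\begin{proof}
Let $p:=\pm x^TGx$ and $\gamma:=C\sqrt r$, and suppose that $M(\gamma-p)$ and $M(\gamma+p)$ are $d$-SOS($\V$).
The identity
\[
  2\gamma(\gamma^2-p^2)=(\gamma+p)^2(\gamma-p)+(\gamma-p)^2(\gamma+p)
\]
shows that $M(\gamma^2-p^2)$ is $(d+2)$-SOS($\V$).
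Multiplying by $\sum_{i<k}\gamma^{2(k-1-i)}p^{2i}$, we see that $M(\gamma^{2k}-p^{2k})$ is $(d+2k)$-SOS($\V$).
Let $\kappa:=\gamma\,(dH^2)^{1/2k}\leq2\gamma H^{1/k}$.
By Lemma~\ref{lem:M},
\[
  \kappa^{2k}-p^{2k}=\gamma^{2k}(dH^2-M)+M(\gamma^{2k}-p^{2k})+(M-1)\,p^{2k}
\]
is also $(d+2k)$-SOS($\V$).
The univariate polynomial $t^{2k}-\kappa^{2k}-2k\kappa^{2k-1}(t-\kappa)$ is nonnegative, and hence SOS.
Substituting $t=p$ and adding it to the above shows that $2k\kappa^{2k-1}(\kappa-p)$ is $(d+2k)$-SOS($\V$).
\end{proof}

Thus the standard hierarchy certifies $O(\sqrt r)$ in degree $O(d+\log H_\V(d))$.
For $0<\varepsilon\leq1$ it certifies $O(r^{1/2+\varepsilon})$ in degree $O(d/\varepsilon)$.
We do not know whether it always certifies $O(\sqrt r)$ in degree~$O(d)$.

\section{Examples}\label{s:examples}

To apply Theorem~\ref{thm:main} we only need an upper bound on the Hilbert function.

\subsection{Dimension and degree}
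For equidimensional $\V$ we have $H_\V(d)\leq\deg\V\binom{\dim\V+d}{d}$ by~\cite{Cha}.
Let $d:=\lceil1+\dim\V+\log_2\deg\V\rceil$.
Then $H_\V(d)\leq8^d$ and $r_d(\V)\leq8d$.
So, as the degree grows, the effective dimension goes from at most $n+1$ to $O(1+\dim\V+\log\deg\V)$.
It gets there with matrices of size polynomial in $2^{\dim\V}\deg\V$.

\subsection{Low rank tensors}
Let $\V\subseteq(\C^p)^{\otimes s}$ be the closure of the set of tensors of rank at most~$k$, with $s\geq2$ fixed.
A polynomial of degree at most $d$ on $\V$ pulls back to a polynomial of degree at most $d$ in each of $s$ groups of $pk$ parameters.
Therefore
\[
  H_\V(d)\leq\binom{pk+d}{d}^{s},\qquad
  r_d(\V)=O\bigl((pk)^s/d^{\,s-1}\bigr)\quad\text{for }d\leq pk .
\]
For fixed $k$ and $\varepsilon,\delta>0$, and for large $p$, a constant degree certifies that $\delta p^s$ Gaussian measurements preserve the norms of all real tensors in $\V$ up to $1\pm\varepsilon$.
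Degree $pk$ certifies this for $O(pk/\varepsilon^2)$ measurements.
No equations of $\V$ are needed.
The bounds are relative to the norm of the tensor itself, although for $s\geq3$ and $k\geq2$ the factors of a unit tensor may have to be arbitrarily large.

\subsection{Forms on the sphere}\label{s:sphere}
Let $\V:=\{y^{\otimes s}:y\in\C^p\}$, with $s$ fixed.
Here $H_\V(d)\leq\binom{p+sd}{sd}$, so $r_d(\V)=O(p^s/d^{\,s-1})$ for $d\leq p$.
By Lemma~\ref{lem:M}, the form $M(y^{\otimes s})$ is orthogonally invariant, so it is a positive constant on the sphere.
Hence, for every $d\leq p$, the standard relaxation of degree $2sd$ certifies
\[
  \max_{\|y\|=1}\,\langle G,y^{\otimes2s}\rangle=O\bigl(p^{s/2}\,d^{(1-s)/2}\bigr)
\]
with probability at least $1-e^{-r}$.
This is the tradeoff, free of logarithms, that~\cite{KX} obtains on the hypercube.
Part~(b) certifies that $m=O(p^s/d^{\,s-1})$ Gaussian forms $f_i$ of degree $s$ satisfy $\sum_if_i^2\geq m/2$ on the sphere.
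This is the order at which Hsieh and Kothari~\cite{HK} refute exact solvability of random polynomial systems.

\subsection{Recovering a planted point}
A linear functional $\pE$ on $\LL_{2j}$ is \emph{positive} if $\pE(f^2)\geq0$ for all $f\in\LL_j$.
These are the dual variables of the sampling SDP.
In the next two results $\V$, $d$, $r$ and $M$ are as in Theorem~\ref{thm:main}.

\begin{cor}\label{cor:spike}
Let $Y=\theta zz^T+G$, where $z\in\V\cap\R^n$ is a unit vector, $\theta>0$ and $G$ is Gaussian.
Consider the SDP that maximizes $\pE(M\,x^TYx)$ over positive functionals on $\LL_{2d}$ with $\pE(M\|x\|^2)=1$.
With probability at least $1-e^{-r}$, every feasible $\pE$ with value within $C\sqrt r$ of the supremum satisfies
\[
  \bigl\|\pE(Mxx^T)-zz^T\bigr\|_F^2\leq6C\sqrt r/\theta .
\]
\end{cor}
\begin{proof}
Let $\gamma:=C\sqrt r$ and assume the event of Theorem~\ref{thm:main}(a).
For any feasible functional, $Q:=\pE(Mxx^T)$ is positive semidefinite, has trace one, and satisfies $|\tr(GQ)|\leq\gamma$.
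Evaluation at $z$, divided by $M(z)$, is feasible and so has value at least $\theta-\gamma$.
Our functional therefore satisfies $\theta z^TQz+\gamma\geq\theta-2\gamma$.
Finally, $\|Q-zz^T\|_F^2\leq2-2z^TQz$.
\end{proof}

\begin{cor}\label{cor:sensing}
There is an absolute constant $C_1$ with the following property.
Fix $z\in\V\cap\R^n$, an integer $k\geq d$ and $m\geq C_1r$.
Let $A\in\R^{m\times n}$ be Gaussian.
With probability at least $1-e^{-r}$, the following holds for all $b$ and $\eta$ with $\|Az-b\|\leq\eta$.
If $\pE$ is a positive functional on $\LL_{2(d+k)}$ such that $\pE(1)=1$ and
\[
  \pE\bigl(f^2\,(\eta^2-\|Ax-b\|^2)\bigr)\geq0\qquad\text{for all }f\in\LL_{d+k-1},
\]
then $\|\pE(x)-z\|\leq4\,H_\V(d)^{1/k}\,\eta/\sqrt m$.
\end{cor}
Evaluation at $z$ is one such functional, so this SDP is feasible.
\begin{proof}
Translations preserve the spaces $\LL_j$, so we may assume that $z=0$ and $\|b\|\leq\eta$.
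The case $\V=\{z\}$ is trivial.
Let $M$ now be the multiplier of the translated variety, and let $\rho:=\|x\|^2$.
If $C_1$ is large enough, Theorem~\ref{thm:main}(b) shows that $M(\|Ax\|^2-m\rho/2)$ is $d$-SOS($\V$).
We also have
\[
  4\eta^2-\|Ax\|^2=2(\eta^2-\|Ax-b\|^2)+\|Ax-2b\|^2+2(\eta^2-\|b\|^2).
\]
Together these give $\pE(M\rho^{i+1})\leq\delta\,\pE(M\rho^i)$ for $1\leq i\leq k$, where $\delta:=8\eta^2/m$.
Let $\mu_i:=\pE(\rho^i)$.
By Lemma~\ref{lem:M},
\[
  \mu_{d+k}\leq\pE(M\rho^{k+1})\leq\delta^k\,\pE(M\rho)\leq\delta^k\,dH^2\mu_d .
\]
Since $\rho^i(\rho-t)^2$ is SOS for all real $t$, we have $\mu_{i+1}^2\leq\mu_i\mu_{i+2}$ for $i\leq d+k-2$.
If $\mu_1>0$, it follows that all the $\mu_i$ are positive and that $\mu_{i+1}/\mu_i\geq\mu_1$.
So in every case $\mu_1\leq\delta\,(dH^2)^{1/k}\leq2\delta H^{2/k}$.
The result follows because $\|\pE(x)\|^2\leq\mu_1$.
\end{proof}

\subsection{Curves for which the bound is attained}
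The last example shows that the effective dimension cannot be replaced by the dimension, and that the order $\sqrt r$ cannot be lowered.

\begin{prop}\label{prop:sharp}
For all $n\geq d\geq1$ there is an irreducible curve $\V\subseteq\C^n$, defined by real polynomials, with $n\leq r_d(\V)\leq2en$ and with the following properties.
\begin{enumerate}[(a)]
\item Let $G$ be any $n\times n$ real matrix, and let $M'$ be any nonzero SOS polynomial of degree at most $2d-2$.
If $M'(\gamma\|x\|^2-x^TGx)$ is $d$-SOS($\V$), then $\gamma$ is at least the largest eigenvalue of $(G+G^T)/2$.
\item If $G$ is Gaussian, then with probability at least $1-1/n$ we have $|x^TGx|\leq O(\sqrt{d\log(n+1)})\,\|x\|^2$ on $\V\cap\R^n$.
\end{enumerate}
\end{prop}
For Gaussian $G$, the eigenvalue in (a) is $(1+o(1))\sqrt{2n}$ in probability.
So on these curves degree $d$ certifies nothing below order $\sqrt{r_d(\V)}$, even when the true maximum is far smaller.
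\begin{proof}
Let $J:=\binom{n+2d}{2d}^2$, and choose $c_1,\dots,c_n$ independently and uniformly in $\{1,\dots,J\}$.
Two distinct monomials become equal under $x_a=t^{c_a}$ with probability at most $1/J$.
There are fewer than $J$ pairs of monomials of degree at most $2d$, so some choice keeps all of them distinct.
For this choice let $\V:=\{(t^{c_1},\dots,t^{c_n}):t\in\C\}$.

No nonzero polynomial of degree at most $2d$ vanishes on $\V$.
Thus $H_\V(d)=\binom{n+d}{d}$, which gives the bounds on~$r_d(\V)$.
Moreover, the certificate in (a) is an identity in $\R[x]$.
As $M'$ is positive on a dense set, $\gamma\|x\|^2-x^TGx$ is nonnegative on all of~$\R^n$, which proves~(a).

For (b), let $j:=\lceil\log J\rceil=O(d\log(n+1))$.
Since $H_\V(j)\leq jJ+1$, we have $\log n\leq j\leq r_j(\V)\leq2ej$.
Now apply Theorem~\ref{thm:main}(a) in degree~$j$.
\end{proof}

\end{document}
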